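\documentclass{article}

\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{algorithm, algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\hier}{\mathcal{H}}
\newcommand{\nodes}{\mathcal{N}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\items}{\mathcal{G}}
\newcommand{\children}{\mathcal{C}}
\newcommand{\leaves}{\mathcal{L}}
\newcommand{\internal}{\mathcal{I}}
\newcommand{\fair}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}_{\geq 0}}
\newcommand{\best}{\mathrm{best}}


\begin{document}

\title{\bfseries Multilevel Fair Allocation beyond Trees:\\ Existence and Complexity with Matroid-Rank Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

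\maketitle

\begin{abstract}
In multilevel fair allocation, indivisible items descend through a hierarchy, and every internal node must divide what it receives fairly among its children, by a criterion of its own. Fair and efficient allocations are known to exist when the hierarchy is a tree whose leaves have matroid-rank utilities. We study hierarchies in which an agent may have several parents, so that what is fair for one parent depends on the decisions of the others. We keep matroid-rank utilities, credit each node with the utility produced by the items that pass through it, and let each node use Lorenz dominance or any separable concave criterion, such as weighted leximin or Nash welfare. We prove that a utilitarian optimal allocation that is exactly fair at every node exists in every rooted directed acyclic graph without shortcut arcs. If the nodes can be arranged in levels with siblings on the same level, a trading-cycle algorithm finds one in polynomial time. Without this condition, the problem is PPAD-complete for binary additive utilities. Hardness holds even when all nodes use Lorenz dominance, only leaves have several parents, and the height is four.
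\end{abstract}

\section{Introduction}

Resources often reach their users through intermediaries. A university gives offices to its departments, which pass them on to laboratories, and each of these bodies is expected to treat its own members fairly. Lucet, Benabbou, Beynier and Maudet \cite{Lucet2025} formalized this situation as \emph{multilevel fair allocation}. They proved that when the organization is a tree and the final users have matroid-rank utilities, one can compute in polynomial time an allocation that maximizes total utility and is optimal for the fairness criterion of every intermediary at once.

Many organizations are not trees. A laboratory can be run by two departments, a hospital can be supplied by several health authorities, and a food pantry can work with several food banks. The first open question of \cite{Lucet2025} is what happens when the tree is replaced by a directed acyclic graph.

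The difficulty is that intermediaries now interact. A department that wants its laboratories to be equally well off must take into account what a joint laboratory gets from the other department. The two departments may disagree on the entitlement of that laboratory, and on what fairness means. An allocation that is fair at every node is therefore a pure equilibrium of a game between the intermediaries. The players are coupled through their common children and through the matroids of their common leaves, and their bundles are chosen by the players above them. We show that such an equilibrium nevertheless exists, and we study how hard it is to find.

\subsection{Related work}

With a single allocator, matroid-rank utilities make fairness compatible with utilitarian optimality \cite{Babaioff2021, Benabbou2021}. Our description of fairness criteria by gain functions follows \cite{Viswanathan2023}. Hierarchical models have been studied with two levels \cite{Scarlett2023, Deligkas2026}, for apportionment \cite{Schmidt2025}, and for additive utilities \cite{Lucet2026}. In all of them, as in \cite{Lucet2025}, every agent has at most one parent. Fair integral flows in networks are treated in \cite{Frank2022}, for one global objective.

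Several allocators with common recipients appear in the model of charitable giving of \cite{Brandt2023}, which has divisible money and one layer of donors. For identical indivisible units, one layer of allocators forms a congestion game with player-specific costs. Pure equilibria of these games exist and can be built by inserting one unit at a time \cite{Milchtaich1996}, also when each player has its own matroid or polymatroid of strategies \cite{Ackermann2009, Harks2014}. In our problem a polymatroid constrains all players \emph{jointly}, so early insertions can leave a later unit with nowhere to go. We combine insertion with top trading cycles \cite{Shapley1974}, which have been used under joint constraints of this kind, without congestion, in \cite{Suzuki2018}.

Our existence proof finds a fractional equilibrium by a fixed-point theorem and rounds it inside an integral polytope. This scheme is known from markets with indivisible goods \cite{Danilov2001}. Our hardness proof starts from \textsc{Pure-Circuit} \cite{Deligkas2022} and passes through a variant of threshold games \cite{Papadimitriou2021}. PPAD-hardness with binary valuations is also known for a different problem, approximate envy-freeness with contiguous bundles \cite{Kawase2026}.

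\subsection{Contributions}

Section~\ref{section: model} extends the model of \cite{Lucet2025} to \emph{hierarchies}, by which we mean rooted directed acyclic graphs without shortcut arcs. Leaves have matroid-rank utilities, a node is credited with the utility of the items that pass through it, and each node uses Lorenz dominance or a separable concave criterion. Existence fails if shortcuts are allowed, or if a shared child is counted in full by each of its parents (Proposition~\ref{proposition: limits}). After some preparation in Section~\ref{section: flows}, we prove three results in this model.
\begin{itemize}
    \item In every hierarchy, some utilitarian optimal allocation is exactly fair at every node (Theorem~\ref{theorem: existence}, Section~\ref{section: existence}).
    \item Such an allocation can be computed in polynomial time if the hierarchy is \emph{levelled}, meaning that siblings lie on a common level (Theorem~\ref{theorem: lta}, Section~\ref{section: lta}). This class contains all trees and all layered graphs. Parents of a common child may use different criteria and weights.
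    \item For arbitrary hierarchies and binary additive utilities, the problem is PPAD-complete (Theorem~\ref{theorem: ppad}, Section~\ref{section: ppad}). The hard instances have height four, share only leaves, and use Lorenz dominance everywhere.
\end{itemize}
Thus the existence result of \cite{Lucet2025} extends to all hierarchies, whereas its polynomial running time does not, unless every problem in PPAD can be solved in polynomial time.

\section{Model} \label{section: model}

Let $\items$ be a set of $m \geq 1$ items. For a vector $y$, we write $y(S) = \sum_{j \in S} y_j$, and $|y|$ is the sum of all its coordinates. The unit vectors are denoted by $e_j$.

\medskip

\noindent \textbf{Hierarchical structure.} The agents are the nodes of a directed acyclic graph $\hier = (\nodes, \edges)$, where $\nodes = \{1, \ldots, n\}$ is numbered topologically, $n \geq 2$, and the root $1$ is the only node without a parent. We write $\children(i)$ for the children of $i$, $\leaves$ for the nodes without children, and $\internal = \nodes \setminus \leaves$. The set of leaves reachable from $i$ is $\leaves(i)$, with $\leaves(x) = \{x\}$ for a leaf $x$, and $\leaves(S) = \bigcup_{i \in S} \leaves(i)$. Nodes with a common parent are \emph{siblings}. The \emph{height} is the number of arcs of a longest path.

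\begin{definition}[hierarchy]
An arc $(i,j)$ is a \emph{shortcut} if there is another directed path from $i$ to $j$. The graph $\hier$ is a \emph{hierarchy} if it has no shortcut. It is \emph{levelled} if there is a function $\lambda : \nodes \to \Z$ such that $\lambda(i) < \lambda(j)$ for every arc $(i,j)$ and $\lambda(j) = \lambda(k)$ for all siblings $j,k$.
\end{definition}

Hierarchies are exactly the Hasse diagrams of finite partial orders with a greatest element. In a hierarchy, a root-to-leaf path through an internal node $i$ contains exactly one child of $i$.

\medskip

\noindent \textbf{Allocations.} Each leaf $x$ has a utility function $u_x$, which is the rank function of a matroid on $\items$ and is accessed by value queries. It is \emph{binary additive} if $u_x(S)$ is the number of items of $S$ that $x$ approves.

\begin{definition}[multilevel allocation]
A \emph{multilevel allocation} $\pi$ either discards each item or gives it a \emph{route}, that is, a path from the root to a leaf. We set $\pi(1) = \items$, and for $i \neq 1$ we let $\pi(i)$ be the set of items whose route contains $i$. We require \emph{non-redundancy}: $u_x(\pi(x)) = |\pi(x)|$ for every leaf $x$.
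\end{definition}

\noindent \textbf{Utility model.} The utility $v_i(\pi)$ of node $i$ is the total utility that the leaves would lose if the items of $\pi(i)$ were withdrawn. By non-redundancy,
$$
v_1(\pi) = \sum_{x \in \leaves} u_x(\pi(x)), \qquad v_i(\pi) = |\pi(i)| \quad \text{for } i \neq 1.
$$
A joint laboratory thus benefits from the offices supplied by all its departments, and each department is credited with those it supplied. In a tree, $v_i$ is the sum of the utilities of the children of $i$, as in \cite{Lucet2025}.

\medskip

\noindent \textbf{Efficiency criterion.} Let $U$ be the largest possible value of $v_1$. An allocation $\pi$ is \emph{utilitarian optimal} if $v_1(\pi) = U$. No condition is needed at the other nodes, since each of their items already yields one unit of utility.

\medskip

\noindent \textbf{Fairness criteria.} Each $i \in \internal$ has a criterion $\Psi_i$ that compares the utility vectors $(v_j)_{j \in \children(i)}$ of its children. The criterion is \emph{separable concave} if it ranks these vectors by
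$$
\sum_{j \in \children(i)} \sum_{t=1}^{v_j} \gamma_i(j,t),
$$
where the \emph{gains} $\gamma_i(j,t)$, $1 \leq t \leq m$, are non-negative and non-increasing in $t$. Weighted leximin, weighted Nash welfare and weighted $p$-means welfare with $p \leq 1$ have this form, with weights that may depend on the parent (see Appendix~\ref{appendix: gains}). A vector \emph{Lorenz-dominates} another if, for every $q$, the sum of its $q$ smallest entries is at least as large. To Lorenz dominance we attach the gains $\gamma_i(j,t) = 1/t$. Let $\fair$ consist of Lorenz dominance and all separable concave criteria. We assume throughout that $\Psi_i \in \fair$ for all $i \in \internal$. Our algorithms use only the order of the gains at each node, which is part of the input.

\begin{definition}[multilevel $\Psi$-maximizing] \label{def: psi}
For $i \in \internal$, a multilevel allocation $\pi'$ is an \emph{$i$-deviation} from $\pi$ if it treats every item outside $\pi(i)$ as $\pi$ does, and every item of $\pi(i)$ is either discarded or keeps its route up to $i$. (Every allocation is a $1$-deviation.) The allocation $\pi$ is \emph{multilevel $\Psi$-maximizing} if, for every $i \in \internal$ and every $i$-deviation $\pi'$,
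$$
(v_j(\pi))_{j \in \children(i)} \succeq_{\Psi_i} (v_j(\pi'))_{j \in \children(i)}.
$$
\end{definition}

In words, no node could be fairer to its children by redistributing its own bundle, even if it could dictate the distribution all the way down to the leaves. On a tree, this is the notion of \cite{Lucet2025} for non-redundant allocations.

\begin{example} \label{example: model}
In Fig.~\ref{fig: university}, laboratory $5$ belongs to both departments. There are four offices $a,b,c,d$, utilities are binary additive, and all nodes use Lorenz dominance. Laboratory $4$ approves $a$, laboratory $5$ approves everything, and laboratory $6$ approves $a$ and $b$. Suppose that department $2$ passes $a$ to $4$ and $c$ to $5$, and that department $3$ passes $b$ and $d$ to $5$. Then $(v_4,v_5,v_6) = (1,3,0)$, and department $3$ can do better by redirecting $b$ to $6$. The result has $(v_4,v_5,v_6) = (1,2,1)$ and is utilitarian optimal and multilevel $\Psi$-maximizing.
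\end{example}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[every node/.style={rectangle, rounded corners=2pt, draw, inner sep=3pt, font=\footnotesize}, >=stealth]
\node (1) at (0,2.2) {1: University};
\node (2) at (-1.6,1.1) {2: Department};
\node (3) at (1.6,1.1) {3: Department};
\node (4) at (-3.2,0) {4: Lab};
\node (5) at (0,0) {5: Joint lab};
\node (6) at (3.2,0) {6: Lab};
\draw[->] (1) -- (2); \draw[->] (1) -- (3);
\draw[->] (2) -- (4); \draw[->] (2) -- (5);
\draw[->] (3) -- (5); \draw[->] (3) -- (6);
\end{tikzpicture}
\caption{A levelled hierarchy that is not a tree.}
\label{fig: university}
\end{figure}

The next proposition explains our two modelling choices.

\begin{proposition} \label{proposition: limits}
With binary additive utilities and Lorenz dominance at all nodes, a multilevel $\Psi$-maximizing allocation may fail to exist if (i) shortcuts are allowed, or (ii) the utility of each internal node is redefined as $\sum_{j \in \children(i)} v_j$.
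\end{proposition}

\begin{proof}
Take two items approved by all leaves. For (i), use the arcs $(1,2)$, $(1,3)$, $(2,3)$, $(2,4)$. Fairness at the root forces $(v_2,v_3) = (2,2)$, so both items follow the route $1,2,3$. Node $2$ then has the vector $(2,0)$ and could obtain $(1,1)$. For (ii), use Fig.~\ref{fig: university}. Fairness at the root again forces $(v_2,v_3) = (2,2)$, so both items end at $5$. A department that holds an item could obtain $(1,1)$ by redirecting one item to its other laboratory.
\end{proof}

\section{From Items to Quantities} \label{section: flows}

Both of our constructions first decide how many items travel along each arc, and choose the items last. This section shows why that is enough.

\medskip

\noindent \textbf{Polymatroids.} A finite non-empty set $P \subseteq \Z^J$ is a \emph{polymatroid} if it is closed downwards and has the \emph{augmentation property}: if $y, y' \in P$ and $|y| < |y'|$, then $y + e_j \in P$ for some $j$ with $y_j < y'_j$. Given any number of copies of each $j \in J$, the sets of copies whose count vector lies in $P$ are the independent sets of a matroid, which we call a \emph{copy matroid} of $P$. We use the following classical facts \cite[Chapters 39--44]{Schrijver2003}.
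\begin{enumerate}
    \item[(F1)] If $\rho : 2^J \to \Z$ is monotone and submodular with $\rho(\emptyset) = 0$, then the vectors $y \in \Z^J$ with $y(S) \leq \rho(S)$ for all $S$ form a polymatroid.
    \item[(F2)] (Matroid union.) For matroids on $\items$ with rank functions $r_1, \ldots, r_k$, the largest total size of disjoint independent sets, one in each, is $\min_{S \subseteq \items} (|\items \setminus S| + \sum_l r_l(S))$.
    \item[(F3)] (Rado's theorem.) A family of sets in a matroid has an independent transversal if and only if, for every $k$, the union of any $k$ of the sets has rank at least $k$.
    \item[(F4)] A basis has maximum weight if no exchange of one element gives a heavier basis.
    \item[(F5)] Let $I$ be independent, and take distinct $a_1, \ldots, a_k \notin I$ and distinct $b_1, \ldots, b_k \in I$. If $I + a_l - b_{l'}$ is independent exactly when $l = l'$, then making all $k$ exchanges gives an independent set.
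\end{enumerate}
The sets in (F2) and the transversal in (F3) can be found in polynomial time.

\begin{definition}[servable vector]
Given $y \in \Z^\nodes$, place $y_j$ \emph{units} at each node $j$. A \emph{witness} for $y$ gives each unit a distinct item and a leaf reachable from the node of that unit, so that the items sent to each leaf are independent in its matroid. The vector $y$ is \emph{servable} if it has a witness.
\end{definition}

For $X \subseteq \leaves$, let $r(X)$ be the largest total utility that the leaves in $X$ can obtain, so $r(\leaves) = U$.

\begin{lemma} \label{lemma: servable}
The function $r$ is monotone and submodular, and $y$ is servable if and only if $y(S) \leq r(\leaves(S))$ for all $S \subseteq \nodes$. Hence the servable vectors form a polymatroid. Servability can be tested, and a witness found, in polynomial time.
\end{lemma}

\begin{proof}
By (F2), $r(X) = \min_{S \subseteq \items} h(X,S)$ with $h(X,S) = |\items \setminus S| + \sum_{x \in X} u_x(S)$. As each $u_x$ is monotone and submodular,
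$$
h(X,S) + h(X',S') \geq h(X \cup X', S \cap S') + h(X \cap X', S \cup S').
$$
So $r$ is submodular, and it is clearly monotone. Let $b \in \Z^\leaves$, and apply (F2) to the truncated rank functions $\min(u_x, b_x)$. The leaves can receive disjoint independent sets of sizes $b_x$ if and only if $|\items \setminus S| + \sum_x \min(u_x(S), b_x) \geq |b|$ for all $S$. This is equivalent to $b(X) \leq r(X)$ for all $X$. By (F1) these vectors $b$ form a polymatroid, and membership can be tested by matroid union.

Take its copy matroid with $m$ copies of each leaf. The copies of the leaves in $X$ have rank $r(X)$. To each unit at $j$, associate the set of copies of the leaves in $\leaves(j)$. Then $y$ is servable if and only if these sets have an independent transversal, and (F3) gives the characterization and the algorithm. Finally, $S \mapsto r(\leaves(S))$ is monotone and submodular, so (F1) applies.
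\end{proof}

\noindent \textbf{Transfers.} A \emph{transfer} at $i$ from $j$ to $k$, for distinct $j, k \in \children(i)$, is an $i$-deviation that changes the utility vector of the children of $i$ by $e_k - e_j$. It is \emph{improving} if
$$
\gamma_i(k, v_k(\pi) + 1) > \gamma_i(j, v_j(\pi)).
$$
Since there are no shortcuts, in any $i$-deviation the utility of a child $j$ equals $|\pi(j) \setminus \pi(i)|$ plus the number of items on the arc $(i,j)$. A transfer therefore puts one more item on $(i,k)$, one fewer on $(i,j)$, and the same number on the other arcs leaving $i$. If $i \neq 1$, it discards no item of $\pi(i)$. In all cases it preserves $v_1$.

\begin{lemma} \label{lemma: local}
A utilitarian optimal allocation is multilevel $\Psi$-maximizing if and only if it admits no improving transfer.
\end{lemma}

\begin{proof}
An improving transfer strictly increases a separable concave criterion. Under Lorenz dominance it has $v_j \geq v_k + 2$, so it strictly increases the sum of the $q$ smallest entries for some $q$. This proves one direction.

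Conversely, let $\pi$ be utilitarian optimal with no improving transfer, and fix $i \in \internal$. Let $D$ be the set of vectors $(|\pi'(j) \cap \pi(i)|)_{j \in \children(i)}$, where $\pi'$ ranges over the $i$-deviations. Consider the instance with item set $\pi(i)$ in which the matroid of each leaf $x$ is contracted by $\pi(x) \setminus \pi(i)$. Its servable vectors supported on $\children(i)$ are exactly those of $D$. By Lemma~\ref{lemma: servable}, $D$ is a polymatroid.

Form its copy matroid, where the copies of $j$ are the pairs $(j,t)$ with $|\pi(j) \setminus \pi(i)| < t \leq m$, and give $(j,t)$ the weight $\gamma_i(j,t)$. Each $i$-deviation $\pi'$ yields an independent set $B(\pi')$, consisting of the copies $(j,t)$ with $t \leq v_j(\pi')$. The set $B(\pi)$ is a basis, because $i$ passes on all its items if $i \neq 1$, and $\pi$ is utilitarian optimal if $i = 1$. Suppose that exchanging $(j,t) \in B(\pi)$ for $(k,t') \notin B(\pi)$ gives a basis. If $j = k$, then $t' > t$ and the weight does not increase. If $j \neq k$, a transfer from $j$ to $k$ exists. It is not improving, so
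$$
\gamma_i(k,t') \leq \gamma_i(k, v_k(\pi)+1) \leq \gamma_i(j, v_j(\pi)) \leq \gamma_i(j,t).
$$
By (F4) and the non-negativity of the weights, $B(\pi)$ is at least as heavy as every $B(\pi')$. This settles the separable concave case.

For Lorenz dominance, fix an integer $\tau \geq 0$, and give $(j,t)$ weight $1$ if $t \leq \tau$ and $0$ otherwise. This weight is a non-decreasing function of the gain $1/t$, so the same argument shows that $\pi$ maximizes $\sum_{j \in \children(i)} \min(v_j, \tau)$ among the $i$-deviations. The sum of the $q$ smallest entries of the vector equals $\max_{\tau \in \Z} \big( \sum_j \min(v_j,\tau) - (|\children(i)| - q)\tau \big)$, so $\pi$ maximizes it as well.
\end{proof}

\noindent \textbf{Flows.} The \emph{flow} of an allocation counts the items on each arc. For $z \in \mathbb{R}^\edges$ and $j \neq 1$, let $z_j = \sum_{i : (i,j) \in \edges} z_{ij}$ be the \emph{load} of $j$. Let $Q$ be the polytope of all $z \geq 0$ such that
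$$
z_i = \sum_{j \in \children(i)} z_{ij} \ \ (i \in \internal \setminus \{1\}), \qquad
\sum_{x \in X} z_x \leq r(X) \ \ (X \subseteq \leaves), \qquad
\sum_{x \in \leaves} z_x = U.
$$
The flow of a utilitarian optimal allocation is an integer point of $Q$. Conversely, any integer point of $Q$ is the flow of such an allocation, which can be built in polynomial time: decompose the point into $U$ root-to-leaf paths, and assign items to the paths using a witness for the loads of the leaves.

\begin{lemma} \label{lemma: integral}
The intersection of $Q$ with integer lower and upper bounds on the loads has only integer vertices.
\end{lemma}

\begin{proof}
For a flow in a digraph, let $\mathrm{ex}(S)$ be the inflow minus the outflow of a vertex set $S$. The theorem of Edmonds and Giles \cite{Edmonds1977} states that, for an integer-valued submodular function $b$, the constraints $\mathrm{ex}(S) \leq b(S)$ for all $S$, together with integer bounds on the arcs, define an integral polytope.

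Replace each node $j \neq 1$ by an arc $(j^-, j^+)$ carrying the bounds on its load, and give the original arcs the bounds $0$ and $m$. Let $b(S) = r(\{x \in \leaves : x^+ \in S\}) - U \cdot |S \cap \{1\}|$, which is submodular. Every point of $Q$ satisfies the constraints $\mathrm{ex}(S) \leq b(S)$. Conversely, they bound the excess by $-U$ at the root, by $U$ on $\{x^+ : x \in \leaves\}$, and by $0$ at each other vertex. The total excess is zero, so all these bounds are attained, and we recover the constraints of $Q$.
\end{proof}

\section{Existence in Every Hierarchy} \label{section: existence}

We linearize the criterion of each node at the current loads, as a function of the flow on its own outgoing arcs. We then add these linear functions with weights that decrease quickly along the topological order. A transfer at $i$ does not affect the terms of earlier nodes, and its effect on the terms of later nodes is too small to offset an improvement at $i$.

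\medskip

\noindent \textbf{Smoothed gains.} Whether a transfer is improving depends only on the order of the gains. In this section we therefore replace the gains of each node by their ranks, keeping ties, so that they are integers between $1$ and $\Gamma = nm$. Let
$$
\eta = \frac{1}{4n}, \qquad \varepsilon = \frac{1}{2\Gamma nm}.
$$
For an arc $(i,j)$, let $\bar\gamma_{ij} : [0,\infty) \to [1,\Gamma]$ be the continuous function that equals $\gamma_i(j,t)$ on $[t-1+\eta, t]$ for $t = 1, \ldots, m$, is constant on $[0,\eta]$ and on $[m,\infty)$, and is affine on the remaining intervals. It is non-increasing. For $z \geq 0$, define $c(z) \in \mathbb{R}^\edges$ by
$$
c_{ij}(z) = \varepsilon^i \, \bar\gamma_{ij}(z_j).
$$

\begin{lemma} \label{lemma: rounding}
Let $z \in Q$ satisfy $c(z) \cdot (y - z) \leq \varepsilon^n/8$ for all $y \in Q$. Write $z$ as a convex combination of integer points $f \in Q$ with $\lfloor z_j \rfloor \leq f_j \leq \lceil z_j \rceil$ for all $j \neq 1$. For at least one of these points $f$, no allocation with flow $f$ admits an improving transfer.
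\end{lemma}

\begin{proof}
Such a combination exists by Lemma~\ref{lemma: integral}. Draw $f$ at random according to it, and let $c = c(z)$ and $\mu = \max_{y \in Q} c \cdot y$. The variable $\mu - c \cdot f$ is non-negative with expectation at most $\varepsilon^n/8$. It is thus at least $\varepsilon^n/2$ with probability at most $1/4$. The event $z_j < f_j - 1 + \eta$ requires that $z_j$ be rounded up although its fractional part is less than $\eta$, so it has probability at most $\eta$. By the union bound, some $f$ in the combination satisfies
\begin{equation} \label{eq: good point}
\mu - c \cdot f < \varepsilon^n/2 \qquad \text{and} \qquad f_j - 1 + \eta \leq z_j \leq f_j + 1 \quad \text{for all } j \neq 1.
\end{equation}

Suppose that an allocation with flow $f$ admits an improving transfer at $i$ from $j$ to $k$. Let $f' \in Q$ be the flow after the transfer. By \eqref{eq: good point} and monotonicity,
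$$
\bar\gamma_{ik}(z_k) \geq \gamma_i(k, f_k + 1) \geq \gamma_i(j, f_j) + 1 \geq \bar\gamma_{ij}(z_j) + 1.
$$
Hence the arcs leaving $i$ contribute at least $\varepsilon^i$ to $c \cdot (f' - f)$. Arcs leaving nodes smaller than $i$ contribute nothing, since routes change only after $i$. At most $m$ items leave each node, so arcs leaving nodes larger than $i$ contribute at least $-\varepsilon^{i+1} \Gamma nm = -\varepsilon^i/2$. Thus $c \cdot f' - c \cdot f \geq \varepsilon^n/2$, which contradicts \eqref{eq: good point}.
\end{proof}

\begin{theorem} \label{theorem: existence}
In every hierarchy with matroid-rank utilities at the leaves and criteria $\Psi_i \in \fair$, there is a utilitarian optimal and multilevel $\Psi$-maximizing allocation.
\end{theorem}

\begin{proof}
For $z \in [0,m]^\edges$, let $F(z)$ be the Euclidean projection of $z + c(z)$ onto $Q$. Since $Q$ is a non-empty polytope contained in $[0,m]^\edges$, the map $F$ sends this cube continuously into itself. The projection satisfies
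\begin{equation} \label{eq: projection}
\big(z + c(z) - F(z)\big) \cdot \big(y - F(z)\big) \leq 0 \qquad \text{for all } y \in Q.
\end{equation}
By Brouwer's theorem, $F$ has a fixed point $z \in Q$, for which \eqref{eq: projection} reads $c(z) \cdot (y - z) \leq 0$. Take an allocation whose flow is the point given by Lemma~\ref{lemma: rounding}, and apply Lemma~\ref{lemma: local}.
\end{proof}

\section{Levelwise Trading Algorithm} \label{section: lta}

We now give a polynomial-time algorithm for levelled hierarchies. Levels can be computed, when they exist, by merging siblings into classes and sorting the classes topologically. We may thus assume that $\lambda(1) = 0$ and that all levels are less than $n$. The Levelwise Trading Algorithm (\textbf{LTA}) places $U$ units at the root and moves them down one level at a time, keeping their positions servable. We first describe the problem that it solves at each level.

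\medskip

\noindent \textbf{The problem at one level.} We are given a set $X$ of units, a set $J$ of nodes, and a polymatroid $P \subseteq \Z^J$ with a membership oracle. Each unit $p$ has a set of options $J_p \subseteq J$ and gains $\gamma_p(j,t)$, for $j \in J_p$ and $1 \leq t \leq |X|$, that are non-increasing in $t$. An \emph{assignment} $\sigma$ puts each unit $p$ at a node $\sigma(p) \in J_p$. It is \emph{feasible} if its count vector $y$ lies in $P$. It is \emph{stable} if it is feasible and there are no $p$ and $k \in J_p \setminus \{\sigma(p)\}$ with
$$
y - e_{\sigma(p)} + e_k \in P \qquad \text{and} \qquad \gamma_p(k, y_k + 1) > \gamma_p(\sigma(p), y_{\sigma(p)}).
$$
The task is to turn a feasible assignment into a stable one.

\medskip

\noindent \textbf{Trading graph.} We maintain a feasible assignment $\sigma$ of all units, with count vector $y$, and a growing set of \emph{settled} units, with count vector $s \leq y$. Gains are evaluated at $s$. The position of an unsettled unit is only a reservation, which it can trade.

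Call a node $k$ \emph{open} if $s + e_k \in P$. If $p$ has an open option, let $\best(p)$ be the open $k \in J_p$ that maximizes $\gamma_p(k, s_k + 1)$, with ties broken by least index. A settled unit $p$ is \emph{restless} if $\sigma(p)$ is open and $\best(p) \neq \sigma(p)$. A unit is \emph{active} if it is unsettled or restless. An unsettled unit $p$ has $s + e_{\sigma(p)} \leq y$, so every active unit is at an open node and has a best option.

The \emph{trading graph} has the active units as vertices, and may have loops. The arcs leaving a unit $p$ depend only on $k = \best(p)$:
\begin{itemize}
    \item if there are restless units at $k$, then $p$ points to each of them;
    \item otherwise, $p$ points to each unsettled unit $q$ such that $y + e_k - e_{\sigma(q)} \in P$.
\end{itemize}
The procedure $\mathtt{Trade}$ (Algorithm~\ref{algo: trade}) repeatedly trades along a shortest cycle.

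\begin{algorithm}[ht] \small
\caption{\small Trade}
\label{algo: trade}
\begin{algorithmic}[1]
    \State \textbf{Input:} units with their options and gains; $P$ -- a polymatroid; $\sigma$ -- a feasible assignment
    \State \textbf{Output:} $\sigma$ -- a stable assignment
    \State Declare all units unsettled.
    \While{some unit is unsettled}
        \State Find a shortest directed cycle in the trading graph.
        \State Simultaneously for all $p$ on the cycle, set $\sigma(p) \gets \best(p)$ and declare $p$ settled.
    \EndWhile
    \State \Return $\sigma$
\end{algorithmic}
\end{algorithm}

\noindent \textbf{Algorithm.} At stage $\ell$, \textbf{LTA} moves the units held by nodes whose children have level $\ell$. A unit held by $i$ has the children of $i$ as options and inherits the gains of $i$. The other units wait, and the polymatroid reserves room for them. The details are in Algorithm~\ref{algo: lta}.

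\begin{algorithm}[ht] \small
\caption{\small Levelwise Trading Algorithm (LTA)}
\label{algo: lta}
\begin{algorithmic}[1]
    \State \textbf{Input:} $\hier$ -- a hierarchy with levels $\lambda$; the utilities of the leaves; the order of the gains
    \State \textbf{Output:} $\pi$ -- a multilevel allocation
    \State Compute $U$ and place $U$ units at the root.
    \For{$\ell = 1, \ldots, n-1$}
        \State Let $X$ be the set of units at internal nodes whose children have level $\ell$.
        \State For each $p \in X$, at node $i$, set $J_p \gets \children(i)$ and $\gamma_p \gets \gamma_i$.
        \State Let $h$ be the count vector of the units outside $X$.
        \State Let $P_\ell$ be the set of $y \in \Z^\nodes$ supported on level $\ell$ such that $y + h$ is servable.
        \State Compute a witness for the current positions of all units.
        \State For each $p \in X$, choose $\sigma(p) \in J_p$ from which the leaf given to $p$ is reachable.
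        \State Move the units of $X$ according to $\mathtt{Trade}(X, P_\ell, \sigma)$.
    \EndFor
    \State Compute a witness for the final positions, and route the item of each unit along the path of that unit.
    \State \Return the resulting allocation $\pi$
\end{algorithmic}
\end{algorithm}

\begin{example}
Modify Example~\ref{example: model} by setting $u_5(S) = \min(|S|, 2)$. Then $U = 4$, and the first stage gives two units $p_1, p_2$ to department $2$ and two units $q_1, q_2$ to department $3$. At the second stage, the constraints are $y_4 \leq 1$, $y_5 \leq 2$ and $y_4 + y_6 \leq 2$. Suppose that $p_1, p_2$ start at $5$ and $q_1, q_2$ at $6$. The units $p_1,p_2$ want $4$ and the units $q_1,q_2$ want $5$, but none can move alone. The cycle $(p_1, q_1)$ settles $p_1$ at $4$ and $q_1$ at $5$. Now $q_1$ is restless, since $\best(q_1) = 6$, and the arcs are $p_2 \to q_1$, $q_1 \to q_2$ and $q_2 \to q_2$. The loop settles $q_2$ at $6$, which is then no longer open. A last loop settles $p_2$ at $5$, and the loads of the laboratories are $(1,2,1)$.
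\end{example}

\begin{proposition} \label{proposition: trade}
$\mathtt{Trade}$ returns a stable assignment after at most $|X|^2$ iterations.
\end{proposition}

\begin{proof}
We show that $y \in P$ throughout, and that the settled units are stable among themselves. That is, for every settled $p$, with $j = \sigma(p)$, and every $k \in J_p \setminus \{j\}$,
\begin{equation} \label{eq: invariant}
\gamma_p(k, s_k + 1) > \gamma_p(j, s_j) \quad \Longrightarrow \quad s - e_j + e_k \notin P.
\end{equation}
Both properties hold initially. At the end $s = y$, and they say that $\sigma$ is stable. Assume that they hold at the start of an iteration.

\smallskip
\emph{A cycle exists.} Let $p$ be active and $k = \best(p)$. We show that an arc leaves $p$. This is clear if there is a restless unit at $k$, so suppose there is none. If $y_k > s_k$, then $p$ points to an unsettled unit at $k$. Otherwise $y_k = s_k$. We have $s + e_k \in P$ and $|s + e_k| \leq |y|$, so we can augment $s + e_k$ from $y$ until it has size $|y|$. The result is at least $s$, equals $y_k + 1$ at $k$, and is at most $y$ elsewhere. It is therefore $y + e_k - e_j$ for some $j$ with $y_j > s_j$, and $p$ points to an unsettled unit at $j$.

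\smallskip
\emph{Feasibility is preserved.} Let $p_1, \ldots, p_d$ be the chosen cycle, with indices modulo $d$, and let $k_a = \best(p_a)$. As the cycle is shortest, there is no arc $p_a \to p_{b+1}$ with $a \neq b$. In particular the nodes $k_a$ are distinct. Let $I$ be the set of $a$ such that $p_{a+1}$ is unsettled. For $a \notin I$ we have $k_a = \sigma(p_{a+1})$. Hence the new count vectors are
$$
y' = y + \sum_{a \in I} \big(e_{k_a} - e_{\sigma(p_{a+1})}\big), \qquad s' = s + \sum_{a \in I} e_{k_a}.
$$
For $a \in I$ there is no restless unit at $k_a$. So for $a, b \in I$, we have $y + e_{k_a} - e_{\sigma(p_{b+1})} \in P$ exactly when $a = b$. Apply (F5) in a copy matroid of $P$, representing the units by distinct copies of their positions and each $k_a$ by a new copy. This gives $y' \in P$.

\smallskip
\emph{Property \eqref{eq: invariant} is preserved.} In this step, ``open'', ``restless'' and $\best$ refer to the start of the iteration. Let $p$ be settled at $j$ after the iteration, and let $k \in J_p \setminus \{j\}$ satisfy $\gamma_p(k, s'_k + 1) > \gamma_p(j, s'_j)$. We must show that $s' - e_j + e_k \notin P$.

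Suppose first that $p$ is not on the cycle and $s'_j = s_j$. Since $s' \geq s$, we get $\gamma_p(k, s_k + 1) > \gamma_p(j, s_j)$. By \eqref{eq: invariant}, $s - e_j + e_k \notin P$, and the claim follows by downward closure.

In the other cases $j = \best(p)$. This is clear if $p$ is on the cycle. If it is not, then $s'_j = s_j + 1$, so $j = k_a$ for some $a \in I$. This node is open and has no restless unit, which gives $\best(p) = j$. Now
$$
\gamma_p(k, s_k + 1) \geq \gamma_p(k, s'_k + 1) > \gamma_p(j, s'_j) \geq \gamma_p(j, s_j + 1),
$$
so $k$ is not open. Assume that $s' - e_j + e_k \in P$. If $s'_j = s_j + 1$, this vector is at least $s + e_k$, a contradiction. If $s'_j = s_j$, then $s_j \geq 1$ and $s - e_j + e_k \in P$. Augment this vector from $s + e_j \in P$. The only available coordinate is $j$, so $s + e_k \in P$, again a contradiction.

\smallskip
\emph{Number of iterations.} If $I \neq \emptyset$, a new unit is settled, which happens at most $|X|$ times. If $I = \emptyset$, then $s$ and all best options are unchanged. The units on the cycle stop being restless, and no unit becomes restless. So at most $|X| - 1$ such iterations occur in a row.
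\end{proof}

\begin{theorem} \label{theorem: lta}
In every levelled hierarchy with matroid-rank utilities at the leaves and criteria $\Psi_i \in \fair$, \textbf{LTA} returns a utilitarian optimal and multilevel $\Psi$-maximizing allocation. Its running time and its number of value queries are polynomial in $n$ and $m$.
\end{theorem}

\begin{proof}
The initial positions $U e_1$ are servable. Suppose that the positions are servable before stage $\ell$. Then $h$ is servable, and $P_\ell$ inherits downward closure and the augmentation property from Lemma~\ref{lemma: servable}. The witness of line 9 shows that the assignment of line 10 is feasible. By Proposition~\ref{proposition: trade}, the stage ends with a stable assignment, so the positions remain servable. There are fewer than $n$ stages, each with at most $m^2$ iterations, and each iteration needs $O(n^2)$ servability tests. The running time is thus polynomial.

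Levels increase along arcs, so a unit that arrives at an internal node leaves it at a later stage. All units end at leaves, and $\pi$ is a multilevel allocation with $v_1(\pi) = U$. A node $j \neq 1$ receives units only at stage $\lambda(j)$, and their number is $v_j(\pi)$.

Suppose that $\pi'$ is an improving transfer at $i$ from $j$ to $k$. Let $\ell = \lambda(j) = \lambda(k)$, and let $y + h$ be the positions after stage $\ell$. Define the \emph{$\ell$-position} of a routed item as the last node of level at most $\ell$ on its route. In any allocation, the count vector of the $\ell$-positions is servable. For $\pi$, this vector is $y + h$. Items outside $\pi(i)$ have the same $\ell$-position in $\pi$ and $\pi'$. In both allocations, a routed item of $\pi(i)$ has its $\ell$-position at the child of $i$ that receives it. The vector for $\pi'$ is therefore $y + h - e_j + e_k$, and $y - e_j + e_k \in P_\ell$.

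The transfer removes an item from the arc $(i,j)$, so some unit $p$ moved from $i$ to $j$ at stage $\ell$. This unit has $k \in J_p$ and $\gamma_p(k, y_k + 1) > \gamma_p(j, y_j)$, which contradicts stability. We conclude by Lemma~\ref{lemma: local}.
\end{proof}

\section{Complexity in Arbitrary Hierarchies} \label{section: ppad}

In a hierarchy that is not levelled, a node can share a child with a node that lies much deeper. Decisions made low in the hierarchy then feed back into decisions made higher up. We show that this is enough to encode arbitrary problems of PPAD.

\begin{theorem} \label{theorem: ppad}
For hierarchies with binary additive utilities and criteria $\Psi_i \in \fair$, computing a utilitarian optimal and multilevel $\Psi$-maximizing allocation is PPAD-complete. It remains PPAD-hard when all nodes use Lorenz dominance, only leaves have several parents, and the height is four.
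\end{theorem}

We first describe the reduction, and give the proof of the theorem at the end of the section.

\medskip

\noindent \textbf{Source problem.} An instance of \textsc{Pure-Circuit} has variables with values in $\{0,1,\bot\}$, each of which is the output of exactly one gate. A \textsc{Nor} gate has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if some input is $1$. A \textsc{Purify} gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if it lies in $\{0,1\}$. Finding an assignment that satisfies all gates is PPAD-complete \cite[Theorem 2.1]{Deligkas2022}.

Let $W = 600$. A \emph{threshold system} has a set $V$ of variables, and for each $a \in V$ a set $\mathrm{In}(a) \subseteq V$ of size one or two and a threshold $\tau_a \in \{200, 400\}$. A \emph{solution} is a vector $\xi \in \{0, \ldots, W\}^V$ such that, for all $a$,
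$$
\xi(\mathrm{In}(a)) \leq \tau_a - 100 \ \Rightarrow\ \xi_a = W, \qquad
\xi(\mathrm{In}(a)) \geq \tau_a + 100 \ \Rightarrow\ \xi_a = 0.
$$
The next lemma is a variant of the known hardness of threshold games \cite{Papadimitriou2021, Deligkas2022}.

\begin{lemma} \label{lemma: threshold}
Solving a threshold system is PPAD-hard.
\end{lemma}

\begin{proof}
Read $0$ as $0$, $W$ as $1$, and all other values as $\bot$. The output of a \textsc{Nor} gate is a variable with the same two inputs and threshold $200$. For a \textsc{Purify} gate with input $a$ and outputs $b, c$, add variables $b', c'$ with input $a$ and thresholds $200$ and $400$ respectively. Give $b$ the input $b'$ and $c$ the input $c'$, both with threshold $200$. If $\xi_a \geq 300$ then $\xi_b = W$, and if $\xi_a \leq 300$ then $\xi_c = 0$. Moreover $\xi_a = 0$ gives $\xi_b = 0$, and $\xi_a = W$ gives $\xi_c = W$.
\end{proof}

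\noindent \textbf{Construction.} Let $T = (72|V| + 4)W$. We build one gadget for each variable $a$, and omit the index $a$ when it is clear. Set
$$
q = 72 \cdot |\{b : a \in \mathrm{In}(b)\}|, \qquad \alpha = (2q + 3)T, \qquad \delta = 144\,T\,|\mathrm{In}(a)| - 12\tau_a.
$$
Note that $T \geq (q+4)W$ and $\delta > 0$. The gadget has leaves $X, Y, O, Z_1, Z_2, Z_3, D$ and the internal nodes listed in Table~\ref{tab: gadget}. The nodes $R_1, \ldots, R_q$ are called \emph{relays}. For each $b$ with $a \in \mathrm{In}(b)$, exactly $72$ relays of $a$ have the leaf $Y$ of gadget $b$ as their only child. The children of the root are the nodes $S_1$, $A_1$ and $B$ of all gadgets.

\begin{table}[ht]
\centering
\caption{The gadget of one variable, without padding.}
\label{tab: gadget}
\begin{tabular}{lll}
\toprule
Node & Children & Intended bundle \\
\midrule
$S_1$ & $Y,\ S_2$ & $W$ plain items and the $\delta$ items of $D$ \\
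$S_2$ & $X,\ D$ & \\
$A_1$ & $X,\ Z_1,\ A_2$ & $2\alpha - 2T$ plain and $\alpha + 2T$ special items \\
$A_2$ & $R_1, \ldots, R_q,\ Z_2,\ A_3$ & \\
$A_3$ & $O,\ Z_3$ & \\
$B$ & $Z_2,\ Z_3$ & $2T$ special items \\
$R_l$ & the leaf $Y$ of a gadget with input $a$ & \\
\bottomrule
\end{tabular}
\end{table}

There are $\sum_a (2\alpha_a - 2T + W)$ \emph{plain} items, approved by the leaves $X, Y, O$ of all gadgets. Each gadget has $\alpha + 4T$ \emph{special} items, approved by its own leaves $Z_1, Z_2, Z_3$, and $\delta$ items approved by its leaf $D$. Let $\Lambda$ be the largest size of an intended bundle over all gadgets. Each child of the root gets one more child, a \emph{padding} leaf, which approves just enough new items to bring the intended bundle to size $\Lambda$. There are no other approvals, and all nodes use Lorenz dominance.

The instance has polynomial size and height four, and only leaves have several parents. The table shows that no node can be reached from one of its siblings, so there is no shortcut.

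The value $\xi_a$ will be the number of items that $S_2$ passes to $X$. The rest of the gadget amplifies it. Extra items at $X$ make $A_1$ give more to $Z_1$. This leaves fewer special items for $Z_2$ and $Z_3$, whose utilities $B$ keeps equal. As $Z_2$ loses utility, $A_2$ takes the same amount from \emph{every} relay.

\medskip

Fix a multilevel $\Psi$-maximizing allocation. We write $v(j)$ for the utility of node $j$, and $t = t' \pm e$ for $|t - t'| \leq e$. Since a node can redirect any single item to a leaf below it that approves the item, Lorenz dominance gives the following rule for $j, k \in \children(i)$.
\begin{enumerate}
    \item[(R)] If $i$ passes to $j$ an item approved by a leaf of $\leaves(k)$, then $v(j) \leq v(k) + 1$.
\end{enumerate}

\begin{lemma} \label{lemma: bundles}
Besides its padding items, each child of the root holds the numbers of items of each kind given in Table~\ref{tab: gadget}.
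\end{lemma}

\begin{proof}
There are $3|V|\Lambda$ items, and the intended bundles give utility $\Lambda$ to each of the $3|V|$ children of the root. By Lorenz dominance at the root, each child holds exactly $\Lambda$ items, and none is discarded. Padding items and the items of $D$ can pass through only one child of the root. The remaining items of $S_1$ must be plain, and those of $B$ must be special. The other $\alpha + 2T$ special items of the gadget can only go to $A_1$, and the rest of its bundle is plain.
\end{proof}

In particular, the number $\xi_a$ of items that $S_2$ passes to $X$ lies in $\{0, \ldots, W\}$.

\begin{lemma} \label{lemma: amplifier}
Every relay $R_l$ of gadget $a$ satisfies $v(R_l) = 2T - \xi_a/6 \pm 4$.
\end{lemma}

\begin{proof}
Write $\xi = \xi_a$. Let $\beta_2$ and $\beta_3$ be the numbers of items on the arcs $(A_2, Z_2)$ and $(A_3, Z_3)$, so that $v(A_3) = \beta_3 + v(O)$. Both $A_2$ and $A_3$ can use plain items and special items.

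\smallskip
\emph{Fairness at $A_1$.} By Lemma~\ref{lemma: bundles},
\begin{equation} \label{eq: top}
v(X) + v(Z_1) + v(A_2) = 3\alpha + \xi.
\end{equation}
Rule (R) gives $v(Z_1) \leq v(A_2) + 1$. If $v(X) > v(A_2) + 1$, then $A_1$ passes nothing to $X$. In that case $v(X) = \xi$, and all three terms of \eqref{eq: top} are at most $W < \alpha$, which is impossible. So $v(X) \leq v(A_2) + 1$, and \eqref{eq: top} gives $v(A_2) \geq \alpha$.

If $A_2$ held no special item, we would have $v(Z_1) = \alpha + 2T$. Rule (R) would then give $v(A_2) \geq \alpha + 2T - 1$ and $v(X) \geq \alpha + 2T - 2$, contradicting \eqref{eq: top}. So $A_2$ holds a special item, and $v(Z_1) \geq v(A_2) - 1 \geq \alpha - 1$. Hence $A_2$ holds at most $2T + 1 < \alpha$ special items. It must also hold a plain item, so $v(X) \geq v(A_2) - 1$.

It follows that $v(A_2) = \alpha + \xi/3 \pm 1$ and $v(Z_1) = \alpha + \xi/3 \pm 2$. Counting all special items, the special items of $A_2$, and the plain items of $A_2$, we obtain
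\begin{align}
v(Z_2) + v(Z_3) &= 4T - \xi/3 \pm 2, \label{eq: special} \\
\beta_2 + \beta_3 &= 2T \pm W, \label{eq: beta} \\
v(O) + \textstyle\sum_l v(R_l) &= (2q+1)T \pm W. \label{eq: plain}
\end{align}

\emph{Fairness at $B$.} If $v(Z_2) > v(Z_3) + 1$, then $B$ passes its $2T$ special items to $Z_3$. By \eqref{eq: beta}, we then have $v(Z_2) - v(Z_3) = \beta_2 - \beta_3 - 2T \leq W - 2\beta_3$. With the symmetric case, this gives
\begin{equation} \label{eq: helper}
|v(Z_2) - v(Z_3)| \leq \max\big(1,\ W - 2\min(\beta_2, \beta_3)\big).
\end{equation}
Together with \eqref{eq: special}, we get the rough estimate $v(Z_2) = 2T \pm (W - 2)$.

\smallskip
\emph{Fairness at $A_2$.} Rule (R) gives $v(R_l) \leq v(A_3) + 1$ for all $l$. Suppose that $\beta_3 = 0$. Then $\beta_2 > 0$ by \eqref{eq: beta}, so $v(O) = v(A_3) \geq v(Z_2) - 1 \geq 2T - W + 1$. Node $A_3$ then holds a plain item, so every relay has utility at least $2T - W$. The left side of \eqref{eq: plain} is at least $(q+1)(2T - W)$, which is too large because $T > (q+2)W$. Therefore $\beta_3 > 0$, and $v(A_3) \leq v(Z_2) + 1$.

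Consequently $A_3$ and all relays have utility at most $2T + W$. By \eqref{eq: plain}, $v(O) \geq T - (q+1)W > 0$. So $A_3$ holds a plain item, and $v(R_l) = v(A_3) \pm 1$ for all $l$. We also get $\beta_3 \leq T + (q+2)W$, and then $\beta_2 \geq T - (q+3)W \geq W$ by \eqref{eq: beta}. As $\beta_2 > 0$, rule (R) now gives $v(A_3) = v(Z_2) \pm 1$.

Thus $A_3$ and all relays have utility at least $2T - W$. By \eqref{eq: plain}, $v(O) \leq T + (q+1)W$, so $\beta_3 \geq T - (q+2)W \geq W$. Both $\beta_2$ and $\beta_3$ are at least $W$, and \eqref{eq: helper} becomes $|v(Z_2) - v(Z_3)| \leq 1$. By \eqref{eq: special}, $v(Z_2) = 2T - \xi/6 \pm 3/2$. The utility of every relay is within $2$ of $v(Z_2)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem: ppad}]
\emph{Hardness.} We show that $(\xi_a)_{a \in V}$ solves the threshold system. In gadget $a$, we have $v(S_2) = \delta + \xi_a$. The leaf $Y$ receives $W - \xi_a$ items from $S_1$, together with the items of $72$ relays of each $b \in \mathrm{In}(a)$. There are at most $144$ such relays. By Lemma~\ref{lemma: amplifier} and the choice of $\delta$,
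$$
v(Y) - v(S_2) = (W - 2\xi_a) + 12\big(\tau_a - \xi(\mathrm{In}(a))\big) \pm 576.
$$
If $\xi(\mathrm{In}(a)) \leq \tau_a - 100$, this difference is at least $-600 + 1200 - 576 = 24$. By (R), $S_1$ passes nothing to $Y$, so $\xi_a = W$. If $\xi(\mathrm{In}(a)) \geq \tau_a + 100$, the difference is at most $-24$. By (R), $S_1$ passes no plain item to $S_2$, so $\xi_a = 0$. Hardness follows from Lemma~\ref{lemma: threshold}.

\smallskip
\emph{Membership.} Solutions can be verified in polynomial time by Lemma~\ref{lemma: local}, since the existence of a given transfer is a servability test in a contracted instance. For binary additive utilities, Hall's theorem shows that $Q$ is the projection of an explicit polytope, with one more variable for each pair of a leaf and an item it approves. The map $F$ from the proof of Theorem~\ref{theorem: existence} can thus be evaluated exactly in polynomial time by convex quadratic programming \cite{Kozlov1980}. It is Lipschitz with a polynomial constant. For such maps, finding $z$ with $\|F(z) - z\|_\infty \leq \theta$, where $\theta > 0$ is given in binary, is in PPAD \cite[Proposition 2.2]{Etessami2010}.

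Take such a $z$, and let $z' = F(z) \in Q$. The loads of $z$ and $z'$ differ by at most $n\theta$, and each $\bar\gamma_{ij}$ is $(\Gamma/\eta)$-Lipschitz. By \eqref{eq: projection}, for all $y \in Q$,
$$
c(z') \cdot (y - z') \leq \big(z' - z + c(z') - c(z)\big) \cdot (y - z') \leq |\edges|\, m\, (1 + n\Gamma/\eta)\, \theta.
$$
This is at most $\varepsilon^n/8$ for some $\theta$ of polynomial bit length, so Lemma~\ref{lemma: rounding} applies to $z'$. Linear functions can be optimized over the polytope of Lemma~\ref{lemma: integral} in polynomial time. Hence $z'$ can be written in polynomial time as a convex combination of its vertices \cite[Chapter 6]{Grotschel1988}. We build an allocation for each of these vertices and return one that admits no improving transfer.
\end{proof}

\section{Future Work}

With matroid-rank utilities, and with each node credited for the items it supplies, efficiency is compatible with exact fairness at every node of any hierarchy. Giving an agent several parents can nevertheless make the solution hard to find, unless siblings are kept on a common level.

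Being levelled is sufficient for tractability, but we have not characterized the classes of hierarchies that admit a polynomial-time algorithm. Our hard instances use many kinds of items, and their number may be a useful parameter. It would also be interesting to know how much approximation is needed to escape Theorem~\ref{theorem: ppad}.

A node that keeps some items for its own use, with a matroid-rank utility for them, is already covered by our theorems: it suffices to give it a private leaf. A node with preferences over the items that it passes on is not covered, because our proofs treat the items on an arc as interchangeable. The same obstacle arises for the additive utilities studied on trees in \cite{Lucet2026}.

\appendix

\section{Gains for the usual criteria} \label{appendix: gains}

Let $w_{ij} > 0$ be the weight that node $i$ gives to its child $j$, and let $M$ be sufficiently large. Table~\ref{tab: gains} lists gains for the weighted criteria used in \cite{Lucet2025, Viswanathan2023}. They are non-negative and non-increasing in $t$. For Nash and $p$-means welfare, the resulting sum first minimizes the number of children with zero utility, and then maximizes the welfare of the other children. For leximin, the sum equals $\sum_j (1 - M^{-v_j/w_{ij}})$, which for large $M$ induces the leximin order on the finitely many vectors $(v_j/w_{ij})_j$.

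\begin{table}[ht]
\centering
\caption{Separable concave forms of the weighted criteria.}
\label{tab: gains}
\begin{tabular}{lll}
\toprule
Criterion $\Psi_i$ & $\gamma_i(j,1)$ & $\gamma_i(j,t)$ for $t \geq 2$ \\
\midrule
Leximin & $1 - M^{-1/w_{ij}}$ & $M^{-(t-1)/w_{ij}} - M^{-t/w_{ij}}$ \\
Nash welfare & $M$ & $w_{ij} \log\big(t/(t-1)\big)$ \\
$p$-means welfare, $0 \neq p \leq 1$ & $M + \mathrm{sign}(p)\, w_{ij}$ & $\mathrm{sign}(p)\, w_{ij} \big(t^p - (t-1)^p\big)$ \\
\bottomrule
\end{tabular}
\end{table}

\end{document}
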